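# STABILITY VERSUS COMPLEXITY OF APPROXIMATE SOLUTIONS TO MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

We determine how many evaluations of the operator are needed to minimize a linear function over a stable set of approximate solutions to a variational inequality. We consider Lipschitz monotone operators on the unit ball of $\mathbb R^d$, a fixed small $\varepsilon$, and accuracy $1/d$ in the optimal value. Among all solution concepts that lie between the exact solutions and the $\varepsilon$-Minty solutions and are $\Lambda$-Lipschitz in the operator, the least number of evaluations is $\exp(\Theta(d/\log\Lambda))$, for $C\le\log\Lambda\le c\,d/\log d$. We give applications to convex merit functions and to noisy data.

## 1. Introduction.

Let $B$ be the closed Euclidean unit ball of $\mathbb R^d$, $d\ge2$, and let $\Gamma\subset B$ be closed and convex with nonempty interior. Let $\mathcal M$ be the set of monotone 1-Lipschitz operators $F:\Gamma\to\mathbb R^d$ with $\|F\|:=\max_\Gamma|F|\le1$. For $F\in\mathcal M$ we denote by $T(F)$ the solution set of

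(VI) Find $y\in\Gamma$ such that $\langle F(y),y-z\rangle\le0$ for all $z\in\Gamma$.

The primal and dual gap functions are
$$G_F(y)=\max_{z\in\Gamma}\langle F(y),y-z\rangle,\qquad \widehat G_F(y)=\max_{z\in\Gamma}\langle F(z),y-z\rangle .$$
They satisfy $0\le\widehat G_F\le G_F$, and both vanish exactly on the nonempty set $T(F)$ ([6]). Their sublevel sets
$$T(F,\varepsilon)=\{G_F\le\varepsilon\},\qquad \widehat T(F,\varepsilon)=\{\widehat G_F\le\varepsilon\}$$
are the approximate Stampacchia and Minty solutions studied by Lignola and Morgan in [10].

The value of an optimization problem with the constraint $y\in T(F)$ can jump under arbitrarily small changes of $F$. It is shown in [10], under continuity and compactness assumptions, that the constraint $y\in\widehat T(F,\varepsilon)$ does not have this defect. Stable relaxations of bilevel problems were developed further in [11] and [15]. For convex minimization, the Lipschitz dependence of $\varepsilon$-solutions on the data is due to Attouch and Wets [3].

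We ask whether a stable relaxed problem can also be solved efficiently, and we allow any concept of approximate solution. Thus $S(F)$ may be any compact set, convex or not, between $T(F)$ and $\widehat T(F,\varepsilon)$, provided that it is $\Lambda$-Lipschitz in $F$. Let $Q^*$ be the least number of evaluations of $F$, over all such concepts and all randomized algorithms, that suffices to find the minimum of a linear function on $S(F)$ within $1/d$. Our main result (Theorem 4.2) is that, for $\Gamma=B$ and fixed $\varepsilon\le2^{-10}$,
$$c\,d\ \le\ \log Q^*\cdot\log\Lambda\ \le\ C\,d\qquad\text{whenever}\quad C\le\log\Lambda\le \frac{c\,d}{\log d},$$
where $c,C>0$ depend only on $\varepsilon$.

In this setting, both concepts of [10] therefore need exponentially many evaluations. Any concept with a polynomial Lipschitz constant needs $\exp(\Omega(d/\log d))$ of them. Polynomially many evaluations become possible exactly when $\log\Lambda$ reaches the order $d/\log d$. No such conflict exists for gradients of convex functions (Remark 2.2).

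The result concerns relaxations of the constraint that do not depend on the objective, as in [10]. Finding a single approximate solution takes only polynomially many evaluations ([13]). The exponential lower bound of [1] for finding a Minty solution concerns nonmonotone operators. We know of no earlier bound that applies to all concepts of approximate solution.

Hiding information in a random direction is a classical device in oracle complexity (see [14]). Here it is applied along a chain of operators, with a nongradient operator joining each one to the next. The upper bound combines Tikhonov regularization at many scales with the sampling of nearly log-concave densities, which goes back to Applegate and Kannan [2].

Section 2 contains the definitions and the stability of the two concepts of [10]. In Section 3 we prove the lower bound, and in Section 4 we construct approximate solutions that attain it. Section 5 treats convex merit functions and noisy evaluations. Throughout, we count only evaluations of $F$, and we do not determine the optimal dependence of the constants on $\varepsilon$.

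## 2. Approximate solutions under perturbations.

**Definition 2.1.** *An $\varepsilon$-regularization is a multifunction $S$ from $\mathcal M$ to $\Gamma$, with compact values, such that*
$$T(F)\subset S(F)\subset\widehat T(F,\varepsilon)\quad\text{for all }F\in\mathcal M .$$

**Definition 2.2.** *$S$ is $\Lambda$-stable if the Hausdorff distance between $S(F)$ and $S(F')$ is at most $\Lambda\|F-F'\|$ for all $F,F'\in\mathcal M$.*

**Remark 2.1.** Let $S$ be $\Lambda$-stable and let $x\mapsto F_x\in\mathcal M$ be continuous. Then $x\mapsto S(F_x)$ has closed graph and is lower semicontinuous. If each $f(x,\cdot)$ is 1-Lipschitz, a uniform perturbation of size $\delta$ of the operators changes $\inf_x\min_{y\in S(F_x)}f(x,y)$ by at most $\Lambda\delta$. This is a quantitative form of the stability sought in [10]. Our lower bound holds already without the variable $x$, which we therefore omit.

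An algorithm may evaluate $F$ at points of $\Gamma$ chosen adaptively and at random. It *computes a quantity within $\zeta$* if, for every $F\in\mathcal M$, its error is at most $\zeta$ with probability at least $2/3$.

**Definition 2.3.** *The cost $Q(S,\zeta)$ is the least $Q$ such that an algorithm, given any unit vector $w$, computes*
$$\sigma_S(F,w)=\max_{y\in S(F)}\langle w,y\rangle$$
*within $\zeta$ using at most $Q$ evaluations.*

We shall use a standard error bound. Let $g$ be convex and continuous on $\Gamma$, and let $g(z)\le a-\eta$ for some $z\in\Gamma$ and $\eta>0$. Moving from $y$ towards $z$ gives
$$\operatorname{dist}(y,\{g\le a\})\le\frac2\eta\,(g(y)-a)_+\qquad(y\in\Gamma).\tag{1}$$

**Proposition 2.1.** *For $\varepsilon>0$, both $T(\cdot,\varepsilon)$ and $\widehat T(\cdot,\varepsilon)$ are $(4/\varepsilon)$-stable $\varepsilon$-regularizations.*

*Proof.* Let $\delta=\|F-F'\|>0$. Each gap function changes by at most $2\delta$ from $F$ to $F'$. Since $\widehat G_F$ is convex and vanishes somewhere, (1) gives the claim for $\widehat T$.

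For $T$, fix $y\in\Gamma$ and $t\in(0,1)$. Let $y_t=(1-t)y+tz_t$, with $z_t\in\Gamma$, solve the variational inequality for $F$ on the set $(1-t)y+t\Gamma$. Then $z_t$ minimizes $\langle F(y_t),\cdot\rangle$ on $\Gamma$. Since $y-y_t=t(y-z_t)$, monotonicity gives
$$G_F(y_t)=(1-t)\langle F(y_t),y-z_t\rangle\le(1-t)\langle F(y),y-z_t\rangle\le(1-t)G_F(y).$$
If $y\in T(F',\varepsilon)$, take $t=2\delta/(\varepsilon+2\delta)$. Then $y_t\in T(F,\varepsilon)$ and $|y_t-y|\le4\delta/\varepsilon$. ∎

**Remark 2.2.** Suppose that only gradients $F=\nabla\varphi$ are admitted. By Proposition 2.1 of [10], the sets $\{\varphi\le\min\varphi+\varepsilon\}$ form an $\varepsilon$-regularization, and by (1) it is $(4/\varepsilon)$-stable. Differences of values of $\varphi$ are obtained by integrating $F$ along segments. The subgradient method, as in the proof of Theorem 4.1, then gives a cost polynomial in $1/(\varepsilon\zeta)$ and independent of $d$.

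## 3. The cost of stable approximate solutions.

In this section $\Gamma=B$. Fix an integer $m\ge256$ and define $\kappa$, $\theta\in(0,\pi/4)$ and $\rho$ by
$$\kappa=\frac m{256},\qquad 1-\cos\theta=\frac1{8m},\qquad \rho=2\exp\Big(-\frac{d-1}{2048\,m}\Big).$$
The function $\Psi(t)=\kappa^{-1}\log(1+e^{\kappa t})$ satisfies $0\le\Psi'\le\min\{1,\kappa\Psi\}$ and $t_+\le\Psi(t)\le e^{\kappa t}$. For $b\in\mathbb R$ and a unit vector $w$, put
$$\phi_b(a)=\tfrac1{16}\min\{(a-\tfrac14)_+,\ \Psi(a-b)\},\qquad F_{w,b}(y)=\phi_b(\langle w,y\rangle)\,w .$$
The function $\phi_b$ is nondecreasing and $\frac1{16}$-Lipschitz. It vanishes for $a\le\frac14$ and is at most $\frac1{16}$ for $a\le1$. In particular $F_{w,b}\in\mathcal M$.

We shall move $b$ from $\frac14$ to $\frac54$. Since $F_{w,1/4}(\frac38w)=w/128$, testing the dual gap at $z=\frac38w$ gives
$$\widehat T(F_{w,1/4},2^{-10})\subset\{y:\langle w,y\rangle\le\tfrac12\}.\tag{2}$$
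At the other end,
$$\|F_{w,5/4}\|\le\tfrac1{16}e^{-m/1024}.\tag{3}$$

**Lemma 3.1.** *Let $|b-b'|\le1/m$, $u=\phi_b(a)$ and $u'=\phi_{b'}(a')$. Then*
$$(u-u')(a-a')-(u-u')^2\ge-\frac{u+u'}{128\,m}.$$

*Proof.* By symmetry, we may assume that $D=u-u'>0$. We may also assume that $a-a'<D$, since otherwise the left side is nonnegative.

We have $u\le\phi_{b'}(a+1/m)$. Hence $0<D\le(a+1/m-a')_+$, and so $a-a'-D\ge-1/m$.

From $\Psi'\le\kappa\Psi$ we get $\phi_{b'}(a)\ge e^{-\kappa/m}u\ge(1-\frac1{256})u$. Therefore
$$D\le\frac u{256}+\phi_{b'}(a)-\phi_{b'}(a')\le\frac u{256}+\frac D{16},$$
so $D\le u/128$. It follows that $D(a-a'-D)\ge-u/(128m)$. ∎

In $\mathbb R^2$ let $e_0=(1,0)$ and $e_\pm=(\cos\theta,\pm\sin\theta)$. For $i\in\{0,+,-\}$ choose a unit vector $e_i^\perp$ orthogonal to $e_i$, and consider the strip
$$\Sigma_i=\{x\in\mathbb R^2:\ |x|\le1,\ |\langle x,e_i^\perp\rangle|\le\theta/16\}.$$

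**Lemma 3.2.** *If $|b-b'|\le1/m$, there is a monotone 1-Lipschitz map $H:\mathbb R^2\to\mathbb R^2$ such that*
$$H(x)=\phi_b(\langle x,e_0\rangle)e_0\ \text{ on }\Sigma_0,\qquad H(x)=\phi_{b'}(\langle x,e_\pm\rangle)e_\pm\ \text{ on }\Sigma_\pm .$$

*Proof.* We show that the prescribed values satisfy
$$\langle H(x)-H(x'),x-x'\rangle\ge|H(x)-H(x')|^2.\tag{4}$$
This is clear for two points of the same strip. Let $x\in\Sigma_i$ and $x'\in\Sigma_j$ with $i\ne j$, and let $\vartheta\in\{\theta,2\theta\}$ be the angle between $e_i$ and $e_j$. Put $a=\langle x,e_i\rangle$ and $a'=\langle x',e_j\rangle$, and let $ue_i$ and $u'e_j$ be the prescribed values. Since $\tan(\vartheta/2)\ge\theta/2$,
$$\langle e_i,x'\rangle\le a'\cos\vartheta+\tfrac\theta{16}\sin\vartheta\le a'\cos\vartheta+\tfrac18(1-\cos\vartheta),$$
and likewise for $\langle e_j,x\rangle$. As $u,u'\ge0$, we obtain
$$\langle ue_i-u'e_j,x-x'\rangle\ge\cos\vartheta\,(u-u')(a-a')+(1-\cos\vartheta)\Big(ua+u'a'-\frac{u+u'}8\Big).$$
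On the other hand,
$$|ue_i-u'e_j|^2=\cos\vartheta\,(u-u')^2+(1-\cos\vartheta)(u^2+u'^2).$$
We have $ua\ge u/4$ and $u^2\le u/16$, and the same holds for $u',a'$. By Lemma 3.1, the left side of (4) exceeds the right side by at least
$$(u+u')\Big(\frac{1-\cos\vartheta}{16}-\frac1{128m}\Big)\ge0 .$$

Taking $x=x'$ in (4) shows that the prescriptions agree where the strips meet. Inequality (4) says that $I-2H$ is nonexpansive on the union of the strips. By Kirszbraun's theorem [8], $I-2H$ has a nonexpansive extension to $\mathbb R^2$. The corresponding extension of $H$ satisfies (4) everywhere, so it is monotone and 1-Lipschitz. ∎

Let $R:\mathbb R^2\to\mathbb R^d$ be a uniformly distributed linear isometry, and put $\widetilde F=R\circ H\circ R^{\mathsf T}$. Since $H(0)=0$, we have $\widetilde F\in\mathcal M$. An algorithm that is given only one of the directions $Re_i$ is unlikely to detect the other two.

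**Lemma 3.3.** *Let $v(F,w)\in[-1,1]$ be continuous in $F\in\mathcal M$ and in the unit vector $w$. Suppose that an algorithm, given $w$, computes $v(F,w)$ within $\zeta$ using $Q$ evaluations. Put $\bar v(b)=\mathbb E\,v(F_{w,b},w)$, with $w$ uniform on the sphere. Then*
$$|\mathbb E\,v(\widetilde F,Re_0)-\bar v(b)|\le2\zeta+6Q\rho,\qquad |\mathbb E\,v(\widetilde F,Re_\pm)-\bar v(b')|\le2\zeta+6Q\rho .$$

*Proof.* Fix $i$ and condition on $w=Re_i$, which is uniform on the sphere. Let $F=F_{w,b}$ if $i=0$, and $F=F_{w,b'}$ otherwise. The vector $e=Re_i^\perp$ is uniform on the unit sphere of $w^\perp$. Moreover $\widetilde F(y)=F(y)$ whenever $y\in B$ and $|\langle y,e\rangle|\le\theta/16$.

On the unit sphere of $\mathbb R^n$, the cap $\{x_1\ge t\}$ has measure at most $e^{-nt^2/2}$ ([4], Lemma 2.2). Since $\theta^2\ge1/(4m)$, each fixed $y\in B$ satisfies $\mathbb P(\widetilde F(y)\ne F(y))\le\rho$.

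Run the algorithm on $F$ and on $\widetilde F$ with the same random seed. The points queried in the first run do not depend on $e$. So the two runs differ with probability at most $Q\rho$.

If $e$ is such that $|v(\widetilde F,w)-v(F,w)|>2\zeta$, the runs differ whenever both are correct. This happens with probability at least $1/3$ over the seed. Such vectors $e$ therefore have probability at most $3Q\rho$, and
$$\mathbb E\,|v(\widetilde F,w)-v(F,w)|\le2\zeta+6Q\rho.\qquad∎$$

**Theorem 3.1.** *Let $\Gamma=B$, $0<\varepsilon\le2^{-10}$ and $\log\Lambda\ge1$, and put $m=\lceil1024\log\Lambda\rceil$. Every $\Lambda$-stable $\varepsilon$-regularization $S$ satisfies*
$$Q(S,\zeta)\ge\frac1{96\,m}\exp\Big(\frac{d-1}{2048\,m}\Big)\qquad\text{for }\zeta\le\frac1{64\,m}.$$

*Proof.* Let $Q=Q(S,\zeta)$ be finite. For $j=0,\dots,m$ put
$$b_j=\tfrac14+\tfrac jm,\qquad h_j=\mathbb E\,\sigma_S(F_{w,b_j},w).$$
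By (2), $h_0\le\frac12$. Since $S(0)=B$, stability and (3) give $h_m\ge\frac{15}{16}$.

Construct $\widetilde F$ with $b=b_{j+1}$ and $b'=b_j$. The function $\sigma_S(\widetilde F,\cdot)$ is sublinear and is at most 1 on unit vectors. Since $e_++e_-=2\cos\theta\,e_0$,
$$\sigma_S(\widetilde F,Re_0)\le\tfrac12\sigma_S(\widetilde F,Re_+)+\tfrac12\sigma_S(\widetilde F,Re_-)+(1-\cos\theta).$$
Taking expectations and using Lemma 3.3, we get
$$h_{j+1}\le h_j+\frac1{8m}+4\zeta+12Q\rho .$$
Summing over $j$ gives $\frac7{16}\le\frac18+\frac1{16}+12mQ\rho$. Hence $Q\ge1/(48m\rho)$. ∎

From Proposition 2.1 we obtain:

**Corollary 3.1.** *Let $\Gamma=B$ and $0<\varepsilon\le2^{-10}$. There is $c>0$, depending only on $\varepsilon$, such that $T(\cdot,\varepsilon)$ and $\widehat T(\cdot,\varepsilon)$ both have cost at least $c\,e^{cd}$ at accuracy $\zeta=c$.*

**Remark 3.1.** Theorem 3.1 remains true if one query may also return the exact solution $y$ of the variational inequality for $F+A$, where the algorithm chooses a continuous strongly monotone operator $A$. Indeed, if $\widetilde F(y)=F(y)$, then $y$ is also the answer for $\widetilde F$. The proof of Lemma 3.3 is then unchanged.

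## 4. Approximate solutions of optimal cost.

We return to a general $\Gamma$. Fix $0<\varepsilon\le1$ and an integer $N\ge1$, and put
$$\gamma=\frac\varepsilon8,\qquad\delta_j=\gamma^{2j}\quad(0\le j\le N),\qquad\beta=\frac d\gamma\log\frac1\gamma .$$
For $p\in B$, let $y_j(p)$ be the unique solution of the variational inequality on $\Gamma$ for the strongly monotone operator
$$y\mapsto F(y)+\delta_j(\gamma y-p).\tag{5}$$
Define
$$q_j(p)=\langle p,y_j(p)\rangle-\frac\gamma2|y_j(p)|^2,\qquad s(p)=\frac1N\sum_{j=1}^Nq_j(p)+\frac\gamma2|p|^2,$$
$$g_F(y)=\frac1\beta\log\Big(\frac1{\operatorname{vol}B}\int_Be^{\beta(\langle p,y\rangle-s(p))}\,dp\Big).$$
Our approximate solutions are
$$S_N(F)=\{y\in\Gamma:\ g_F(y)\le\tfrac32\gamma\}.$$
The function $g_F$ is 1-Lipschitz, and it is convex by Hölder's inequality. Its computation rests on the following property of $s$.

**Lemma 4.1.** *There is a convex function $\chi$ on $B$ with $s\le\chi\le s+3/N$.*

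*Proof.* Let $1\le j\le N$ and $p,p'\in B$. Put $y=y_{j-1}(p)$, $y'=y_j(p')$, $h=y'-y$ and $v=p-\gamma y$. Adding the two variational inequalities and using the monotonicity of $F$, we get
$$\langle v,h\rangle\le\gamma^2\langle p'-\gamma y',h\rangle=\gamma^2\big(\langle v,h\rangle+\langle p'-p,h\rangle-\gamma|h|^2\big).$$
Hence
$$\langle v,h\rangle\le\frac{\gamma^2}{1-\gamma^2}\cdot\frac{|p-p'|^2}{4\gamma}\le\frac\gamma2|p-p'|^2 .$$
By concavity, $\langle p,y'\rangle-\frac\gamma2|y'|^2\le q_{j-1}(p)+\langle v,h\rangle$. Therefore the function
$$\chi_j(p)=\sup_{p'\in B}\Big\{\langle p,y_j(p')\rangle-\frac\gamma2|y_j(p')|^2-\frac\gamma2|p-p'|^2+\frac\gamma2|p|^2\Big\}$$
satisfies
$$q_j(p)\le\chi_j(p)-\tfrac\gamma2|p|^2\le q_{j-1}(p),$$
where the first inequality comes from the choice $p'=p$. Each $\chi_j$ is a supremum of affine functions. Their mean $\chi$ is thus convex, and $0\le\chi-s\le(q_0-q_N)/N\le3/N$. ∎

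**Proposition 4.1.** *For every $F\in\mathcal M$,*
$$g_F\le\gamma/2\ \text{ on }T(F),\qquad\widehat G_F\le g_F+6\gamma\ \text{ on }\Gamma.\tag{6}$$
*Moreover, $S_N$ is a $\gamma^{-2N-3}$-stable $\varepsilon$-regularization with convex values.*

*Proof.* For $y=y_j(p)$ and $z\in\Gamma$ we have
$$\langle F(y),y-z\rangle\le\delta_j\langle p-\gamma y,y-z\rangle.\tag{7}$$
If $z\in T(F)$, the left side is nonnegative by monotonicity. Concavity then gives $q_j(p)\ge\langle p,z\rangle-\gamma/2$. This proves the first part of (6).

By (7), all the points $y_j(p)$ with $j\ge1$ lie in the convex set $K=\widehat T(F,4\gamma^2)$. Fix $y\in\Gamma$ and put $\psi(p)=\min_{z\in K}\langle p,y-z\rangle$. Then
$$\langle p,y\rangle-s(p)\ge\psi(p)-\gamma/2 .$$
The function $\psi$ is concave and at least $-2$ on $B$. Its maximum on $B$ is $r=\operatorname{dist}(y,K)\le2$, attained at some $p_0$. Hence $\psi\ge r-4\gamma$ on $(1-\gamma)p_0+\gamma B$, a subset of $B$ of relative volume $\gamma^d$. By the choice of $\beta$, we get $g_F(y)\ge r-\frac{11}2\gamma$. Since $\widehat G_F$ is 1-Lipschitz,
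$$\widehat G_F(y)\le4\gamma^2+r\le g_F(y)+6\gamma .$$
This proves (6), and with it $T(F)\subset S_N(F)\subset\widehat T(F,\varepsilon)$.

Replacing $F$ by $F'$ moves $y_j(p)$ by at most $\|F-F'\|/(\gamma\delta_j)$, by strong monotonicity. Hence it changes $s$ and $g_F$ by at most $2\gamma^{-2N-1}\|F-F'\|$. By (1) with $\eta=\gamma$, the stability constant is at most $4\gamma^{-2N-2}\le\gamma^{-2N-3}$. ∎

The next two lemmas adapt standard cutting plane and sampling arguments (compare [14], [2], [12]).

**Lemma 4.2.** *Let $0<t<1$, $\mu=\gamma\delta_j$ and $\eta=\mu^3t^4/729$. A point within distance $t$ of $y_j(p)$ can be found with $O(d\log(1/\eta))$ evaluations of $F$, even if each has an error of norm at most $\eta$.*

*Proof.* Let $A$ be the operator (5) and $y^*=y_j(p)$. Then $A$ is $\mu$-strongly monotone, 2-Lipschitz and bounded by 3. Hence
$$\mu|x-y^*|^2\le\langle A(x),x-y^*\rangle\le G_A(x)\le7|x-y^*|\qquad(x\in\Gamma).\tag{8}$$
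Start with $\Gamma_0=\Gamma$. Let $x_i$ be the centroid of $\Gamma_i$, let $A_i$ be the computed value of $A(x_i)$, and put
$$\Gamma_{i+1}=\{x\in\Gamma_i:\langle A_i,x-x_i\rangle\le0\}.$$
A cut through the centroid leaves at most the fraction $1-1/e$ of the volume ([7]). So after $O(d\log(1/\eta))$ steps some point of $(1-\eta)y^*+\eta\Gamma$ has been cut off. At that step, $\langle A_i,x_i-y^*\rangle\le8\eta$. If some $A_i$ vanishes, we stop there, and the same inequality holds.

By (8), this iterate satisfies $\mu|x_i-y^*|^2\le10\eta$. We return the iterate $x$ with the least computed gap. Then $G_A(x)\le7\sqrt{10\eta/\mu}+4\eta$, and (8) gives $|x-y^*|^2\le27\eta^{1/2}\mu^{-3/2}=t^2$. ∎

We need two results of Lovász and Simonovits ([12], Theorem 2.6 and Corollary 1.5).

a) Let $\nu_0$ have a log-concave density on $B$. If $A_1,A_2,A_3$ is a measurable partition of $B$ with $\operatorname{dist}(A_1,A_2)\ge\ell$, then $\nu_0(A_3)\ge\ell\min\{\nu_0(A_1),\nu_0(A_2)\}$.

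b) Let $P$ be a lazy Markov kernel, reversible for an atomless probability $\nu$. Suppose that $\int_AP(p,A^c)\,d\nu\ge\Phi\min\{\nu(A),\nu(A^c)\}$ for all measurable $A$. If the initial law is at most $M\nu$, the law after $n$ steps is within $\sqrt M(1-\Phi^2/2)^n$ of $\nu$ in total variation.

**Lemma 4.3.** *Let $V:B\to\mathbb R$ be $L$-Lipschitz, $L\ge1$, and let $V\le V_0\le V+\Delta$ for some convex $V_0$. Let $\nu$ be the probability on $B$ with density proportional to $e^{-V}$, and let $0<\tau<1$. A point whose law is within $\tau$ of $\nu$ in total variation can be generated from*
$$n=O\big(e^{2\Delta}d^4L^2(L+\log(1/\tau))\big)$$
*values of $V$, each known within $\tau/(8n)$.*

*Proof.* Put $r=1/(4dL)$ and $\ell=r/(4d)$. We use the following Metropolis kernel $P$. From $p$, stay put with probability $\frac12$. Otherwise draw $p'$ uniformly from $p+rB$ and, if $p'\in B$, move there with probability $\min\{1,e^{V(p)-V(p')}\}$.

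For $u$ uniform in $B$, each coordinate has density at most $d/2$. We have $p+ru\in B$ if $|p|\le\frac12$, and also if $|p|>\frac12$ and $\langle u,p/|p|\rangle\le-r$. So at least $\frac38$ of the ball $p+rB$ lies in $B$. A translation of length at most $\ell$ removes at most the fraction $d\ell/(2r)=\frac18$ of this ball. Consequently, if $|p-\tilde p|\le\ell$, the measures $P(p,\cdot)$ and $P(\tilde p,\cdot)$ have a common part of mass at least $\frac12e^{-Lr}\cdot\frac14\ge\frac1{12}$.

Given $A$, put
$$A_1=\{p\in A:P(p,A^c)<\tfrac1{24}\},\qquad A_2=\{p\in A^c:P(p,A)<\tfrac1{24}\},$$
and let $A_3$ be the rest of $B$. Then $\operatorname{dist}(A_1,A_2)\ge\ell$. Applying a) to the density $e^{-V_0}$ gives
$$\nu(A_3)\ge e^{-\Delta}\ell\min\{\nu(A_1),\nu(A_2)\}\ge e^{-\Delta}\ell\big(\min\{\nu(A),\nu(A^c)\}-\nu(A_3)\big).$$
By reversibility, $\int_AP(p,A^c)\,d\nu\ge\nu(A_3)/48$. Thus b) applies with $\Phi=e^{-\Delta}\ell/96$. The uniform initial law has $M\le e^{2L}$, so the stated number of steps brings the law within $\tau/2$ of $\nu$.

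The errors in $V$ change each acceptance probability by at most $\tau/(4n)$. They therefore alter the trajectory with probability at most $\tau/2$. ∎

**Theorem 4.1.** *Let $0<\varepsilon,\zeta\le1$ and $N\ge1$, and let $f$ be a given convex 1-Lipschitz function on $\mathbb R^d$. Then $\min_{S_N(F)}f$ can be computed within $\zeta$, with probability at least $3/4$, using at most*
$$\Big(\frac{dN}{\varepsilon\zeta}\Big)^{C_0}\exp\Big(\frac{48\,d\log(8/\varepsilon)}{\varepsilon N}\Big)$$
*evaluations of $F$, where $C_0$ is an absolute constant.*

*Proof.* We first estimate $g_F$ and its gradient at a point $y\in\Gamma$. Put $W(p)=\langle p,y\rangle-s(p)$. Then $|W|\le3$. Since each $y_j$ is $(1/\gamma)$-Lipschitz in $p$, the function $W$ is $(3/\gamma)$-Lipschitz. For $t\in[0,1]$ let $\nu_t$ be the probability on $B$ with density proportional to $e^{t\beta W}$. Differentiation under the integral sign gives
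$$g_F(y)=\int_0^1\!\!\int_BW\,d\nu_t\,dt,\qquad\nabla g_F(y)=\int_Bp\,d\nu_1(p).$$

By Lemma 4.1, Lemma 4.3 applies to $V=-t\beta W$ with $L=3\beta/\gamma$ and $\Delta=3\beta/N$. The required values of $W$ are supplied by Lemma 4.2, whose cost is logarithmic in the precision. We average $O(\eta^{-3})$ independent samples, drawing $t$ uniformly in the first formula. We take $\tau$ in Lemma 4.3 to be a small multiple of $\eta^4$, so that all the samples can be coupled with exact ones outside an event of probability $\eta/2$. By Chebyshev's inequality, we obtain estimates $\tilde g$ and $\tilde v$ within $\eta$ of $g_F(y)$ and $\nabla g_F(y)$, with probability at least $1-\eta$. The number of evaluations is at most
$$e^{6\beta/N}\,\big(dN/(\varepsilon\eta)\big)^{O(1)}.\tag{9}$$

We now minimize. By (1) and (6),
$$\min_{S_N(F)}f=\min_\Gamma\tilde f,\qquad\text{where }\ \tilde f=f+\frac2\gamma\Big(g_F-\frac32\gamma\Big)_+ .$$
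The affine function $\tilde g-3\eta+\langle\tilde v,\cdot-y\rangle$ lies below $g_F$ on $\Gamma$ and is within $4\eta$ of it at $y$. From it we obtain an affine minorant of $\tilde f$ on $\Gamma$ that has slope at most $5/\gamma$ and is within $8\eta/\gamma$ of $\tilde f$ at $y$.

Run $k$ steps of the projected subgradient method with these minorants $l_1,\dots,l_k$, at the points $y^1,\dots,y^k$. The usual telescoping of squared distances gives
$$\frac1k\sum_i\big(l_i(y^i)-l_i(z)\big)\le\frac{10}{\gamma\sqrt k}\qquad(z\in\Gamma).$$
Hence the mean of the numbers $l_i(y^i)$ lies between $\min\tilde f-8\eta/\gamma$ and $\min\tilde f+10/(\gamma\sqrt k)$. It remains to take $k=\lceil100/(\gamma\zeta)^2\rceil$ and $\eta=1/(4k)$. ∎

**Remark 4.1.** By Lemmas 4.2 and 4.3, this algorithm tolerates errors in the values of $F$ of size $\big(\gamma^Ne^{-\beta/N}\varepsilon\zeta/(dN)\big)^{C_1}$, where $C_1$ is an absolute constant.

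Combining the two bounds, we obtain the main result.

**Theorem 4.2.** *Let $\Gamma=B$ and $0<\varepsilon\le2^{-10}$. Let $Q^*(d,\Lambda)$ be the minimum of $Q(S,1/d)$ over all $\Lambda$-stable $\varepsilon$-regularizations $S$. There are $c,C>0$, depending only on $\varepsilon$, such that*
$$\exp\Big(\frac{c\,d}{\log\Lambda}\Big)\le Q^*(d,\Lambda)\le\exp\Big(\frac{C\,d}{\log\Lambda}\Big)\qquad\text{whenever}\quad C\le\log\Lambda\le\frac{c\,d}{\log d}.$$
*The upper bound is achieved by a regularization with convex values.*

*Proof.* For $c$ small, the integer $m$ of Theorem 3.1 satisfies $64m\le d$, so that theorem applies with $\zeta=1/d$. Its factor $96m$ is absorbed because $\log d\le c\,d/\log\Lambda$.

For the upper bound, take the largest $N$ with $\gamma^{-2N-3}\le\Lambda$. For $C$ large, $N$ is positive and comparable to $\log\Lambda$, and $N\le d$. Proposition 4.1 and Theorem 4.1 give the claim, the polynomial factor being absorbed in the same way. ∎

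## 5. Applications.

A *convex merit function* is a rule assigning to each $F\in\mathcal M$ a convex function $\Theta_F:\Gamma\to[0,1]$ that vanishes exactly on $T(F)$, with $\Theta_F(y)$ continuous in $(F,y)$. Many gap functions are known (see [9], [6], [5]). The primal gap needs one evaluation of $F$ but is not convex in general. The dual gap is convex but is defined by a maximization that is not concave in general. The next theorem shows that convexity and polynomial cost can be combined, but only with a superpolynomial sensitivity to $F$.

**Theorem 5.1.** i) *There is a convex merit function with $\Theta_F\ge\widehat G_F^{\,2}/64$ whose values can be computed within any $\zeta\in(0,1]$ using $(d/\zeta)^{O(1)}$ evaluations.*

ii) *Let $\Gamma=B$, $\log\Lambda\ge1$, $0<\omega\le1$ and $m=\lceil1024\log(\Lambda/\omega)\rceil$. Suppose that a convex merit function satisfies, for all $F\in\mathcal M$,*
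$$\Theta_F\le\Lambda\|F\|\ \text{ on }B,\qquad\Theta_F\ge\omega\ \text{ outside }\widehat T(F,2^{-10}).$$
*Then computing its values within $\omega/(64m)$ requires at least $\dfrac\omega{96m}\exp\Big(\dfrac{d-1}{2048\,m}\Big)$ evaluations.*

*Proof.* i) For $k\ge3$ let $g^k_F$ be the function of Section 4 with $\gamma=2^{-k}$ and $N=\lceil\beta\rceil$. Put
$$\Theta_F=\sum_{k\ge3}2^{-k}\big(g_F^k-2^{-k-1}\big)_+ .$$
Since $g^k_F\le3$, the series converges uniformly. Its sum has values in $[0,1]$, is convex in $y$ and is continuous in $(F,y)$. By (6) it vanishes on $T(F)$.

If $a=\widehat G_F(y)>0$, choose $k$ with $a/32<2^{-k}\le a/16$. Here $k\ge3$ because $a\le2$. By (6), the $k$-th term is at least $2^{-k}(a-7\cdot2^{-k})\ge a^2/64$.

To compute $\Theta_F(y)$ within $\zeta$, only the terms with $2^k=O(1/\zeta)$ are needed. Each has polynomial cost by (9), since $\beta/N\le1$.

ii) We use the notation of Section 3. Let $\zeta=\omega/(64m)$ and let $Q$ be the number of evaluations. Put
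$$a_j=(\cos\theta)^{m-j},\qquad h_j=\mathbb E\,\Theta_{F_{w,b_j}}(a_jw).$$
Since $a_0\ge\frac78$, (2) gives $h_0\ge\omega$. By (3), $h_m\le\omega/16$.

Construct $\widetilde F$ with $b=b_j$ and $b'=b_{j+1}$. The point $a_jRe_0$ is the midpoint of $a_{j+1}Re_+$ and $a_{j+1}Re_-$. We apply Lemma 3.3 to $v(F,w)=\Theta_F(a_jw)$ and to $v(F,w)=\Theta_F(a_{j+1}w)$. The convexity of $\Theta_{\widetilde F}$ then gives
$$h_j\le h_{j+1}+4\zeta+12Q\rho .$$
Summing over $j$, we get $12mQ\rho\ge\omega/4$, which is the claim. ∎

**Corollary 5.1.** *Let $\Gamma=B$. Let $F\mapsto\Xi_F$ be any rule, continuous in $(F,y)$, such that $\Xi_F$ is convex and $\widehat G_F\le\Xi_F\le G_F$. Computing the values of $\Xi_F$ within $c$ requires at least $c\,e^{cd}$ evaluations, where $c>0$ is an absolute constant.*

*Proof.* Since $G_F\le2\|F\|$, part ii) applies to $\Xi_F/2$ with $\Lambda=e$ and $\omega=2^{-11}$. ∎

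Finally, suppose that each evaluation at $y$ returns $F(y)+\xi$, where $\xi$ is a fresh standard Gaussian vector. In this model we need no bound on the stability constant. We assume only that $S$ is continuous for the Hausdorff distance.

**Theorem 5.2.** *Let $\Gamma=B$ and $0<\varepsilon\le2^{-10}$. With Gaussian noise, the minimum of $Q(S,1/d)$ over all continuous $\varepsilon$-regularizations lies between $e^{c\sqrt d}$ and $e^{C\sqrt d}$ for all large $d$. The constants $c,C>0$ depend only on $\varepsilon$.*

*Proof.* For the upper bound take $S_N$ with $N=\lceil\sqrt d\rceil$. By Theorem 4.1 and Remark 4.1, it suffices to obtain $e^{O(\sqrt d)}$ values of $F$, each within $e^{-O(\sqrt d)}$. Averaging $e^{O(\sqrt d)}$ noisy evaluations for each value achieves this, for all of them at once, with probability at least $11/12$.

For the lower bound take $m=\lceil\sqrt d\rceil$, and suppose that $Q=Q(S,1/d)\le e^{m/512}$, since otherwise we are done. Let $F=F_{w,5/4}$. The Kullback–Leibler divergence between the runs of the algorithm on $F$ and on $0$ is at most $Q\|F\|^2/2$. By (3) and Pinsker's inequality, their total variation distance is at most $1/32$. Hence
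$$\sigma_S(F,w)\ge\sigma_S(0,w)-\frac2d\ge\frac{15}{16}.$$
Apart from continuity, this inequality is the only consequence of stability used in the proof of Theorem 3.1. Lemma 3.3 still holds, with the noise included in the random seed. Therefore
$$Q\ge\frac1{96m}\exp\Big(\frac{d-1}{2048\,m}\Big)\ge e^{c\sqrt d}.\qquad∎$$
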